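# A CONVERSE TO TAKENS' CRITERION: CORRELATION INTEGRALS AND THE DIMENSION OF DETERMINISTIC MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

A dimension computed from a time series is customarily read as counting the variables of a deterministic system behind the data. This reading is justified here for Lipschitz systems, using a local correlation dimension $D$ in which the embedding dimension grows with the logarithm of the resolution. A stationary ergodic process in $\Re^d$ with a finite logarithmic moment is, in law, a Lipschitz observation of a Lipschitz map of $\Re^N$ if $N>D$, and is not if $N<D$. The same holds for compact shift invariant sets of sequences in any metric space, with a covering exponent in place of $D$. For such sets, finiteness of the exponent is Takens' necessary condition for a smooth deterministic explanation. This condition is proven to be sufficient for generation by a $C^1$ diffeomorphism of a torus on a compact invariant set. It is not sufficient for generation by a $C^{1+\alpha}$ diffeomorphism of a closed manifold, for any $\alpha>0$.

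**Keywords:** *correlation integral, Takens' criterion, realization of time series, Lipschitz factor, degrees of freedom, chaos.*

**Short Title:** *Deterministic Models*

# 1 Introduction

Let $X=(X_t)_{t\in\mathbb Z}$ be a stationary ergodic process in $\Re^d$ with law $\mu$, and let $\sigma$ be the left shift. Throughout, $|\cdot|$ is the 'max' norm and logarithms are to base 2. The *local correlation integral* in embedding dimension $m$ is

$$C(m,r;x)=\mu\{y:\ |y_t-x_t|\le r,\ 0\le t<m\}.$$

Its $\mu$-average $C_m(r)$ is the Grassberger-Procaccia (GP) correlation integral [12] of the delay vectors. Put

$$D(\mu)=\lim_{\theta\downarrow0}\ \limsup_{k\to\infty}\ -\frac1k\log C(\lceil\theta k\rceil,2^{-k};x). \tag{1}$$

The right side is *a.s.* a constant in $[0,\infty]$, as is checked in section 3.

A *Lipschitz model* of $X$ in $\Re^N$, $N\ge1$, consists of globally Lipschitz maps $T:\Re^N\to\Re^N$ and $h:\Re^N\to\Re^d$, and an ergodic $T$-invariant probability measure under which $(h(T^tz))_{t\ge0}$ has the law of $(X_t)_{t\geq0}$. The principal result says when there is one.

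**Theorem 1** *Let $X$ be stationary and ergodic with $\mathbb E\log^+|X_0|<\infty$. Then $X$ has a Lipschitz model in $\Re^N$ if $N>D(\mu)$, and has none if $N<D(\mu)$.*

Thus a finite dimensional Lipschitz model exists exactly when $D(\mu)<\infty$. The least number of variables is then $\lfloor D(\mu)\rfloor+1$, except that it may be $D(\mu)$ when this is a positive integer.

Serinko [16] proved that the empirical GP correlation integral of any observed ergodic system converges uniformly in $r$. That theorem applies to deterministic and stochastic sources alike, and he pointed to its bearing on the Osborne-Provenzale phenomenon, in which noise produces a finite dimension [14, 19, 8]. It leaves open what the limits prove about the source. The embedding theorems [17, 15, 2] do not answer this, because they assume a finite dimensional source. In Theorem 1 the source is constructed.

The theorem is derived from a topological version. Let $(E,\rho)$ be a metric space and let $Y\subset E^{\mathbb Z}$ be nonempty and compact, with $\sigma Y=Y$. Let $M(m,r)$ be the least number of sets of 'max' diameter at most $r$ which cover the blocks $(y_0,\dots,y_{m-1})$, $y\in Y$. Set

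$$\Delta(Y)=\inf\{D\ge0:\ \text{for some }K,\ \ M(m,r)\le2^{Km}r^{-D}\ \text{ for all } m\ge1,\ 0<r\le1\}.$$

A *model* of $Y$ is a map $T$, a compact set $Z=T(Z)$ and a map $h:Z\to E$ such that the sequences $(h(T^tz))_{t\ge0}$, $z\in Z$, are exactly the sequences $(y_t)_{t\ge0}$, $y\in Y$. It is a *Lipschitz model in $\Re^N$* if $T:\Re^N\to\Re^N$ and $h$ are Lipschitz.

**Theorem 2** *Every Lipschitz model of $Y$ in $\Re^N$ satisfies $\Delta(Y)\le\overline{\dim}_BZ\le N$, where $\overline{\dim}_B$ is upper box dimension. Conversely, if $\Delta(Y)<s<N$, then $Y$ has a Lipschitz model in $\Re^N$ with $\overline{\dim}_BZ\le s$ and with $T$ bi-Lipschitz on $Z$. If $N\ge2$, then $T$ can be taken to be a bi-Lipschitz homeomorphism of $\Re^N$.*

The condition $\Delta(Y)<\infty$ says that $\log M(m,r)/(m+\log(1/r))$ is bounded. Takens [17, 18] observed that bounded data from a smooth finite dimensional system have this property, and proposed it as a test for determinism. The next two theorems locate the smoothness at which the test is conclusive.

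**Theorem 3** *$Y$ has a model in which $T$ is a $C^1$ diffeomorphism of a closed manifold and $h$ is Lipschitz if and only if $\Delta(Y)<\infty$. The manifold can be taken to be a torus, and if $E=\Re^d$, then $h$ can be taken to be $C^1$ on the whole torus.*

**Theorem 4** *There is a set $Y\subset[0,1]^{\mathbb Z}$ with $\Delta(Y)=0$ which has no model in which $T$ is a $C^{1+\alpha}$ diffeomorphism of a closed manifold, $\alpha>0$, and $h$ is Hölder continuous.*

No sufficiency theorem of this kind appears to be in the literature. The closest result is due to Balka and Keleti [1]. It implies that a compact metric space of upper box dimension less than $N$ is a Lipschitz image of a compact subset of $\Re^N$. This corresponds to Theorem 2 for constant sequences.

The difficulty in general is to make the dynamics Lipschitz as well. Linear projections of finite dimensional sets yield only Hölder dynamics [13]. Eden, Kalantarov and Zelik [11] showed that even attractors of parabolic equations may have no bi-Lipschitz embedding in finite dimensions, and suggested passing to an extension. That extension cannot in general be a subshift on a finite alphabet, since some $C^1$ diffeomorphisms have no symbolic extension [10].

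Several tools are borrowed. The odometer is used to mark blocks as in the theory of symbolic extensions [6]. The change of metric in Lemma 3 is modeled on deformation by a doubling measure [9]; the added point is that the weights are also made quasi-invariant. Radii which shrink exponentially with the block length, as in (1), occur in the neutralized entropy of Ben Ovadia and Rodriguez-Hertz [4] and in earlier work of Thieullen cited there. The main theorem of [4] is used to prove Theorem 4.

Section 2 gives consequences and examples. Section 3 contains the proofs, apart from those of two auxiliary lemmas, which are placed in an appendix.

# 2 Consequences for Dimension Estimation

Let $\widehat C_n(m,r;x)$ be the proportion of $i\in\{0,\dots,n-1\}$ such that $|x_{i+t}-x_t|\le r$ for $0\le t<m$.

**Corollary 1** *Under the assumptions of Theorem 1, a.s. $\mu$,*

$$D(\mu)=\lim_{\theta\downarrow0}\ \limsup_{k\to\infty}\ \lim_{n\to\infty}\ -\frac1k\log\widehat C_n(\lceil\theta k\rceil,2^{-k};x).$$

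*Hence this iterated limit along one trajectory decides whether a finite dimensional Lipschitz model exists.*

Indeed, for each $m$ and $r$, the empirical measures of 'max' balls converge *a.s.* uniformly in the center [16, Lemma 4 and proof of Theorem 2]. The center may therefore be the first delay vector of the trajectory itself.

**Corollary 2** *Let $A$ be a compact metric space and let $N>\overline{\dim}_BA$.*

1. *Every Lipschitz map $f$ of $A$ onto itself is a Lipschitz factor of a Lipschitz map of $\Re^N$, and also of a $C^1$ diffeomorphism of a torus, each restricted to a compact invariant set.*
2. *Let $N\geq2$, and let $(f_t)_{t\ge0}$ be a semiflow of maps of $A$ onto itself which is jointly Lipschitz on $[0,1]\times A$. Then it is a Lipschitz factor of the flow of a Lipschitz vector field on $\Re^{N+1}$, restricted to a compact invariant set.*

This is proven after Theorem 2. The following examples show that both departures of (1) from the usual GP procedure are needed.

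*Example 1.* A PLATEAU WITHOUT A MODEL. Put $k_0=0$ and $P_0=1$. Inductively choose an integer

$$k_j\ge\max\{k_{j-1}+j+2,\ j^2+j\log P_{j-1}\}.$$

Let $b_j$ be a periodic sequence over $\{0,\dots,2^j-1\}$ in which all words of length $k_j$ are equally frequent, for instance a de Bruijn sequence. Let $P_j$ be a multiple of $P_{j-1}$ and of the period of $b_j$. With $U$ uniform on the inverse limit of the groups $\mathbb Z/P_j\mathbb Z$, the process

$$X_t=\sum_j2^{-k_j}b_j(t+U)$$

is bounded, stationary and ergodic.

If $2^{j+2-k_{j+1}}\le r<2^{j+1-k_j}$, the first $j$ digits determine $X_t$ to within $r$. On a block of length $m$ they take at most $\min\{P_j,P_{j-1}2^{jm}\}$ values, and $C_m(r)$ is at least the reciprocal of this number. So the correlation dimension is zero in every embedding dimension, and the correlation entropy is zero.

On the other hand, values within $2^{-k_j-1}$ of each other have the same $j$th digit. Hence $C(m,2^{-k_j-1};x)\le2^{-jm}$ for $m\le k_j$, and $D(\mu)=\infty$. There is no Lipschitz model in any dimension.

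*Example 2.* THE EFFECT OF AVERAGING. Let the $X_t$ be independent, equal to $0$ with probability $1/2$ and otherwise uniform on $[0,1]$. Then $C_m(r)\ge4^{-m}$ for all $m$ and $r$. But the coordinates of a typical $x$ exceed $1/2$ with frequency $1/4$. So $C(m,r;x)\le r^{m/5}$ for $r<1/2$ and large $m$, and again $D(\mu)=\infty$.

**Remark 1** *The theorems concern the existence of a model. Every finite valued ergodic process has $D(\mu)=0$, so coin tossing has one. The invariant sets constructed are not claimed to be attractors, and the dimension of the torus in Theorem 3 is not claimed to be optimal.*

**Remark 2** *The proof of Theorem 4 uses $C^{1+\alpha}$ smoothness only through the equality of neutralized and Brin-Katok local entropy [4]. Together with Theorem 3, it therefore shows that this equality fails for some $C^1$ diffeomorphism.*

# 3 The Proofs

The notation $a\lesssim b$ means that $a$ is at most $b$ times a constant independent of the points, scales and levels involved. If also $b\lesssim a$, one writes $a\asymp b$. Lipschitz maps into Euclidean spaces are extended, one coordinate at a time, by McShane's formula $\inf_{z'}\{F(z')+\mathrm{Lip}(F)|z-z'|\}$.

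**Proof of Theorem 1:**
Theorem 2 is assumed here; its proof does not use Theorem 1.

Let $\delta_\theta(x)$ be the upper limit in (1). It is nondecreasing in $\theta$. Stationarity gives

$$C(m,r;\sigma x)\ge C(m+1,r;x). \tag{2}$$

Hence for each $\theta\ge0$ the function $\inf_{\theta'>\theta}\delta_{\theta'}$ does not increase under $\sigma$, and so is *a.s.* constant. In particular $D(\mu)$ is well defined.

Suppose there is a model in $\Re^N$ with invariant measure $\pi$, and let $\Lambda\ge1$ bound both Lipschitz constants. By differentiation of measures, $\inf_{r\le1}r^{-N}\pi(B(z,r))>0$ for $\pi$-almost every $z$. If $x$ is the output of $z$, then $C(m,r;x)\ge\pi(B(z,r\Lambda^{-m}))$. Thus $\delta_\theta\le N(1+\theta\log\Lambda)$, and $D(\mu)\le N$.

Now let $D(\mu)<D<N$, and choose $\theta>0$ with $\delta_\theta<D$ *a.s.* Put $K=D/\theta$. Monotonicity of $C$, applied with $k=\lceil m/\theta+\log(1/r)\rceil$, gives an *a.s.* finite $f(x)\geq0$ such that

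$$C(m,r;x)\ge2^{-f(x)-Km}r^D\qquad(m\ge1,\ 0<r\le1). \tag{3}$$

Take the least such $f$. By (2), $f\circ\sigma-f\le K$. The ergodic averages of $f\circ\sigma-f$ therefore converge *a.s.* to its integral, and they converge to zero in probability. So it is integrable with mean zero. The ergodic theorem for $\sigma$ and $\sigma^{-1}$ then gives $f(\sigma^tx)=o(|t|)$ *a.s.* Also $\log^+|x_t|=o(|t|)$ *a.s.*

On an invariant set of full measure there is consequently a least integer $\ell(x)\ge0$ with

$$f(\sigma^tx)\le\ell(x)+|t|,\qquad|x_t|\le2^{\ell(x)+|t|}\qquad(t\in\mathbb Z).$$

Clearly $|\ell\circ\sigma-\ell|\le1$. Choose $b\ge2$ with $D+1/(b-1)<N$, and put

$$\xi(x)=\left(2^{-b\ell(x)}x_0,\ \ell(\sigma x)-\ell(x)\right)\in[-1,1]^{d+1}.$$

Let $Y$ be the closure of the set of sequences $(\xi(\sigma^tx))_t$.

To bound $M(m,r)$, first fix the $m$ increments of $\ell$, in one of $3^m$ ways. Put $\ell^*=m+\log(2/r)/(b-1)$. If $\ell(x)>\ell^*$, the first component of $\xi(\sigma^tx)$ has norm at most $2^{-(b-1)(\ell(x)-m)}\le r/2$ for $0\le t<m$. One set covers all these blocks.

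For each $l\le\ell^*$, take a maximal family of points with $\ell(x)=l$ whose $m$-blocks are more than $r/2$ apart. The balls of radius $r/4$ about these blocks are disjoint, so by (3) there are at most $2^{l+Km}(4/r)^D$ of them. The balls of radius $r/2$ cover, and multiplying the coordinates by the fixed factors $2^{-b\ell(\sigma^tx)}\le1$ does not increase diameters. Summing over $l$ gives

$$\Delta(Y)\le D+1/(b-1)<N.$$

Let $(T,Z,h)$ be the model of $Y$ in $\Re^N$ given by Theorem 2, and write $h=(h_1,h_2)$ as for $\xi$. After an affine change of variables, $1\le|z|\le2$ on $Z$. For $z\in Z$ and integers $l\ge0$ define

$$T^*(2^{bl}z)=2^{bl}\,2^{bh_2(z)}Tz,\qquad h^*(2^{bl}z)=2^{bl}h_1(z).$$

Both maps have the form $2^{bl}z\mapsto2^{bl}\phi(z)$ with $\phi$ bounded and Lipschitz. The sets $2^{bl}Z$ and $2^{bl'}Z$, $l'<l$, are at least $2^{bl}/2$ apart. Hence both maps are Lipschitz on $\bigcup_l2^{bl}Z$, and they extend to $\Re^N$.

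Since $T$ is a homeomorphism of $Z$, the map $z\mapsto(h(T^tz))_{t\in\mathbb Z}$ is a factor map onto $Y$. Lift the law of $(\xi(\sigma^tx))_t$ to an invariant measure on $Z$, form its relatively independent joining with $\mu$ over $Y$, and take a typical ergodic component. The result is an ergodic measure for $\sigma\times T$ with first marginal $\mu$, under which $h(z)=\xi(x)$ *a.s.*

For $\zeta(x,z)=2^{b\ell(x)}z$ one then has

$$T^*\zeta(x,z)=\zeta(\sigma x,Tz),\qquad h^*\zeta(x,z)=x_0.$$

So $T^*$, $h^*$ and the law of $\zeta$ form the required model. $\square$

Theorem 2 rests on three lemmas. From now on $E$ is replaced by the compact set $\{y_0:y\in Y\}$. The first lemma supplies a substitute for binary expansions in $E$, and is proven in the appendix.

**Lemma 1** *Let $D>\Delta(Y)$ and $0<\delta\le1$. Put $k_0=0$ and $k_{j+1}=\lfloor(1+\delta)k_j\rfloor+1$. There are finite sets $A_j$, $j\geq1$, maps $A_{j+1}\to A_j$, a map $e$ from their inverse limit $A_\infty$ onto $E$, and a constant $K$, with the following properties.*

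1. *If $c,c'\in A_\infty$ and $c_j=c'_j$, then $\rho(e(c),e(c'))\le3\cdot2^{-k_{j+1}}$.*
2. *Let $\widehat Y$ be the set of $(c(t))_t\in A_\infty^{\mathbb Z}$ with $(e(c(t)))_t\in Y$. At most $2^{Km+Dk_{j+2}}$ words $(c_j(t))_{0\le t<m}$ occur in $\widehat Y$.*

The second lemma arranges the information in a trajectory as a tree with bounded branching, in such a way that one time step changes depths by a bounded amount.

**Lemma 2** *Let $D_1>\Delta(Y)$. There are a homeomorphism $S$ of a compact metrizable space $\Omega$ and a continuous $g:\Omega\to E$ with $\{(g(S^t\omega))_t:\omega\in\Omega\}=Y$. Further, there are an integer $L$ and successively finer finite clopen partitions $Q_0=\{\Omega\},Q_1,\dots$, which separate points, such that:*

*(a) $Q_{n+L}$ refines $SQ_n$ and $S^{-1}Q_n$;*

*(b) $\operatorname{diam}g(u)\lesssim2^{-n}$ for $u\in Q_n$;*

*(c) $\#Q_n\lesssim2^{D_1n}$;*

*(d) the number of cells of $Q_{n+1}$ in a cell of $Q_n$ is bounded independently of $n$.*

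**Proof:** Apply Lemma 1 with $D(1+\delta)^3<D_1$. Then choose $L$ with $D(1+\delta)^3+8K/L<D_1$. With $\mathbb Z_2$ the 2-adic integers, let

$$\Omega=\widehat Y\times\mathbb Z_2,\qquad S(c,\tau)=(\sigma c,\tau+1),\qquad g(c,\tau)=e(c(0)).$$

Let $m_j$ be the largest power of 2 not exceeding $\max\{1,k_j/L\}$. Then

$$k_j/(2L)\le m_j\le1+k_j/L,\qquad m_j\le m_{j+1}\le4m_j.$$

A *$j$-window* is an interval of $m_j$ integers whose first point $t$ satisfies $\tau+t\equiv0\pmod{m_j}$. Each $(j+1)$-window is a union of $j$-windows. An integer $i\geq1$ has *level* $j(i)=j$ if $k_{j-1}<i\le k_j$.

The logarithm of the number of words of $c_j$ of length $m_j$ is $O(k_j)$, while $k_j-k_{j-1}\ge\delta k_j/3$. These words can therefore be coded injectively by strings indexed by the integers of level $j$, over one finite alphabet which does not depend on $j$. For $i$ of level $j$, let $a(i,t)$ be the letter with index $i$ in the code of the word of $c_j$ on the $j$-window containing $t$. Replacing $\omega$ by $S\omega$ replaces $a(i,t)$ by $a(i,t+1)$. Since $c_j$ determines $c_1,\dots,c_{j-1}$, one has the following.

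$(*)$ The residue $\tau\bmod m_j$ and the letters $a(i,t)$ with $i$ of level $j$ determine $c_j(t)$ and all $a(i',t)$ with $i'$ of lower level.

For $n\ge1$ let $Q_n$ be generated by $\tau\bmod m_{j(n)}$ and the letters

$$a(i,t),\qquad1\le i\le n,\quad L|t|\le n+i. \tag{4}$$

These partitions separate points, and (a) is immediate. For (b), take the largest $j$ with $k_j\le n$. By $(*)$, $Q_n$ determines $c_j(0)$, and part 1 of Lemma 1 applies.

For (c), put $j=j(n)$, so that $k_j\le2n$ and $k_{j+2}\le(1+\delta)^3n+7$. The cell of $Q_n$ is determined by $\tau\bmod m_j$ and by $c_j$ on a fixed interval of length at most $4n/L+2m_j\le8n/L+2$. Part 2 of Lemma 1 and the choice of $L$ give (c).

For (d), put $j=j(n+1)$ and fix a cell of $Q_n$. There are at most four possibilities for $\tau\bmod m_j$; fix one. All times involved in $Q_{n+1}$ satisfy $|t|\le2k_j/L\le16m_{j-1}$, so they meet boundedly many $(j-1)$-windows. The new letters are of three kinds.

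* If $i=n+1$, the letter is constant on $j$-windows. So boundedly many letters determine all those of this kind.
* Suppose $j(i)\le j-2$ and $L|t|=n+1+i$. Every $i'$ of level $j-1$ satisfies $i<i'\le n$, so $a(i',t)$ is among the letters (4). By $(*)$, $a(i,t)$ is already determined.
* Suppose $i\le n$, $j(i)\ge j-1$ and $L|t|=n+1+i$. Let $t'$ be the neighbor of $t$ nearer to zero. Then $a(i,t')$ is among the letters (4), and it equals $a(i,t)$ unless $t$ and $t'$ lie in different $(j-1)$-windows. This happens for boundedly many $t$, and $t$ determines $i$.

Thus only boundedly many letters are free, which gives (d). $\square$

The branching bound in (d) may be far larger than $2^{D_1}$. The third lemma converts the global count (c) into a count valid inside every ball, while keeping $S$ bi-Lipschitz.

**Lemma 3** *In the setting of Lemma 2, let $s>D_1$. There is a compatible ultrametric $d_*\le1$ on $\Omega$ for which $g$ is Lipschitz and $S$ is bi-Lipschitz. Moreover, for $0<r'\le r$, each closed ball of radius $r$ is a union of $\lesssim(r/r')^s$ closed balls of radius $r'$.*

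**Proof:** Let $V$ be the disjoint union of the $Q_n$, viewed as a rooted tree, and write $|u|=n$ for $u\in Q_n$. Write $u\sim v$ if one is a child of the other, or if $|u|=|v|$ and $v$ meets $Su$ or $S^{-1}u$. By (a) and (d), the degrees of this graph are bounded by some $G$.

Put $\epsilon=(s-D_1)/2$, and choose $\gamma>0$ with $2^{-\epsilon}+\gamma G<1$. The positive operator

$$(Pw)(u)=2^{-\epsilon}\sum_{v\text{ child of }u}w(v)+\gamma\sum_{v\sim u}w(v)$$

has norm less than one on $\ell^1(V)$. By (c), $w_0(u)=2^{-(D_1+\epsilon)|u|}$ is in $\ell^1(V)$. Hence so is $w=\sum_{i\geq0}P^iw_0$, and $w=w_0+Pw$.

Let $W(u)$ be proportional to $2^{-\epsilon|u|}w(u)$ and equal to 1 at the root. With $\kappa=\gamma2^{-\epsilon}$, the equation for $w$ gives

$$W(u)\ge\sum_{v\text{ child of }u}W(v), \tag{5}$$

$$W(u)\ge\kappa W(v)\quad\text{if }u\sim v, \tag{6}$$

$$2^{-s|u|}\lesssim W(u)\lesssim2^{-\epsilon|u|}. \tag{7}$$

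For $\omega\ne\omega'$ put $d_*(\omega,\omega')=W(u)^{1/s}$, where $u$ is the deepest vertex containing both points. By (5) and (7) this is a compatible ultrametric. By (b) and (7), $g$ is Lipschitz.

Let $u'$ be the deepest vertex containing $S\omega$ and $S\omega'$. By (a), $|u|$ and $|u'|$ differ by at most $L$. The cell of $Q_{|u|}$ containing $S\omega$ is adjacent to $u$, and is within $L$ tree edges of $u'$. So (6) gives $W(u)\asymp W(u')$, and $S$ is bi-Lipschitz.

Finally, for $r\le1$ the closed ball of radius $r$ about $\omega$ is the first vertex $u$ on the branch of $\omega$ with $W(u)\le r^s$. By (6), $W(u)\ge\kappa r^s$. By (5), this ball therefore contains at most $\kappa^{-1}(r/r')^s$ balls of radius $r'$. A ball of radius $r>1$ is all of $\Omega$, so the bound holds for it as well. $\square$

**Proof of Theorem 2:**
Suppose a Lipschitz model is given, and let $\Lambda\ge1$ bound the Lipschitz constants. A cover of $Z$ by sets of diameter $r\Lambda^{-m}$ gives $M(m,r)\lesssim(\Lambda^m/r)^D$ for every $D>\overline{\dim}_BZ$. This proves the first assertion.

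For the converse, apply Lemmas 2 and 3 with $\Delta(Y)<D_1<s$. Now let $\Lambda\geq 1$ be a Lipschitz constant for $S$ and $S^{-1}$. For an integer $p>\max\{\Lambda,3\}$, let $U_n$ be the partition into closed balls of radius $p^{-n}$, and let $V_n=S^{-1}U_n$. Both are trivial for $n\le0$.

Each of $U_{n+1},V_{n+1}$ refines each of $U_n,V_n$. By Lemma 3, a coarser cell contains $\lesssim(\Lambda^2p)^s$ finer cells, with a constant independent of $p$. As $s<N$, one can fix $p$ so large that this number is at most the cardinality of

$$\Gamma_p=10\mathbb Z^N\cap[0,p)^N.$$

Given any choice of $\mathcal P_n\in\{U_n,V_n\}$, there are thus maps $v_n:\Omega\to\Gamma_p$ which are constant on the cells of $\mathcal P_n$ and take distinct values on distinct cells within one cell of $\mathcal P_{n-1}$. Call $\sum_{n\ge1}p^{-n}v_n$ an *expansion along* $(\mathcal P_n)$. If two points are first separated by $\mathcal P_n$, their distance is $\asymp p^{-n}$, and their images are between $9p^{-n}$ and $p^{1-n}$ apart. So every expansion is bi-Lipschitz.

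Let $\Phi$ be an expansion along $(U_n)$, and put

$$Z=\Phi(\Omega),\qquad T=\Phi S\Phi^{-1},\qquad h=g\Phi^{-1}.$$

Extending $T$ to $\Re^N$ gives the model, and $\overline{\dim}_BZ\le s$ by Lemma 3.

It remains to choose an invertible extension when $N\ge2$. This is done by deforming $\Phi$ into $\Phi\circ S$, which is an expansion along $(V_n)$. Let $\Phi'$ be an expansion along $U_0,V_1,U_2,V_3,\dots$. Group the terms of $\Phi$ and of $\Phi'$ as

$$\sum_{n\text{ even}}p^{-n}(pv_{n-1}+v_n).$$

In both cases the $n$th coefficient maps the cells of $U_n$ within a given cell of $U_{n-2}$ injectively into $\Gamma_{p^2}$. The two injections differ by a permutation of $\Gamma_{p^2}$.

Every such permutation is a product of transpositions of neighboring grid points. A transposition can be performed by a half turn about the midpoint, in a coordinate plane. During this motion all points stay in $[-5,p^2+5]^N$ and remain at least 4 apart. There are finitely many permutations, so the motions can be chosen smooth, at rest near the ends of the time interval, and with uniformly bounded first and second derivatives.

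Perform all these motions simultaneously during $0\le t\le1/2$. This defines maps $\Phi_t$ leading from $\Phi$ to $\Phi'$. If $n$ is the first even index for which $U_n$ separates $\omega$ and $\omega'$, their earlier coefficients agree at all times. Hence

$$|\Phi_t(\omega)-\Phi_t(\omega')|\ge p^{-n}\left(4-\frac{p^2+10}{p^2-1}\right)\ge2p^{-n},$$

while the differences of the positions and of the velocities are $\lesssim p^{-n}$.

The same construction with odd $n$, $v_0=0$ and the partitions $V_n$ leads from $\Phi'$ to $\Phi\circ S$ during $1/2\le t\le1$. Thus on $[0,1]$ the derivatives $\dot\Phi_t$ and $\ddot\Phi_t$ are bounded, and

$$|\dot\Phi_t(\omega)-\dot\Phi_t(\omega')|\lesssim|\Phi_t(\omega)-\Phi_t(\omega')|\asymp d_*(\omega,\omega'). \tag{8}$$

Extend to all real $t$ by $\Phi_{t+1}=\Phi_t\circ S$. The derivative bounds and the first inequality in (8) persist. They show that

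$$F(t,\Phi_t(\omega))=\dot\Phi_t(\omega)$$

defines a jointly Lipschitz function of period one in $t$. Its McShane extension to $\Re\times\Re^N$ is also periodic. The time-one map of $\dot z=F(t,z)$ is a bi-Lipschitz homeomorphism of $\Re^N$, by Gronwall's inequality, and it sends $\Phi(\omega)$ to $\Phi(S\omega)$. $\square$

**Proof of Corollary 2:**
Let $Y$ be the set of two-sided orbits of $f$. The first paragraph of the last proof gives $\Delta(Y)\le\overline{\dim}_BA$. Any model of $Y$ has $h(Z)=A$ and $hT=fh$, so Theorems 2 and 3 give part 1.

For part 2 take $f=f_1$. The set of points $(t\bmod1,\Phi_t(\omega))$ is compact and invariant for the vector field $(1,F)$. For $t\geq0$ send such a point to $f_t(g(\omega))$. This map is well defined because $gS=f_1g$, and it intertwines the two evolutions. It is Lipschitz because, by (8),

$$d_*(\omega,\omega')\lesssim|t-t'|+|\Phi_t(\omega)-\Phi_{t'}(\omega')|\qquad(t,t'\in[0,2]).$$

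Finally, embed the product of the circle and a large ball smoothly in $\Re^{N+1}$ as a solid torus, and extend the vector field. $\square$

For a $C^1$ model, small differences must grow and decay according to one continuous matrix function, up to a vanishing relative error. The next lemma, proven in the appendix, provides a matrix function along which any moderate growth profile can be followed. Put $\lambda=320$ and $H(\pm1)=\operatorname{diag}(2^{\pm\lambda},2^{\mp\lambda})$.

**Lemma 4** *There is a nonempty closed shift invariant set $\Sigma\subset\{-1,1\}^{\mathbb Z}$, and for each $\epsilon>0$ a constant $K_\epsilon$, with the following property. Let $s\in\Sigma$, let $J$ be a finite interval of integers, and let $\phi:J\to\Re$ have increments of modulus at most $\lambda/4$. Then there is $u:J\to\Re^2$ with*

$$\big|\log|u(t)|-\phi(t)\big|\le K_\epsilon\quad(t\in J),\qquad|u(t+1)-H(s_t)u(t)|\le\epsilon|u(t)|\quad(t,t+1\in J).$$

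**Proof of Theorem 3:**
Necessity follows as in Theorem 2. For sufficiency apply Lemma 1 with $\delta=1$, so that $k_j=2^j-1$. Let

$$\Omega=\widehat Y\times\mathbb Z_2\times\Sigma,\qquad S(c,\tau,s)=(\sigma c,\tau+1,\sigma s),\qquad g(c,\tau,s)=e(c(0)).$$

*Step 1: the embedding.* Only levels $j\ge j_0$ are used, with $j_0$ large. At level $j$ write $n=n_j=2^j$. A $j$-window now consists of $n$ consecutive integers, the first satisfying $\tau+t\equiv0\pmod n$.

The number of words of $c_{j+7}$ of length $n$ is $2^{O(n)}$. For a fixed large $q$ they can therefore be represented by points of $[0,1]^q$ at mutual distance at least $2^{-20n}$. Let $\xi_I$ represent the word on the $j$-window $I$.

Choose $\epsilon_j\to0$ with $K_{\epsilon_j}\le j$. Let $u_I$ be given by Lemma 4 for $\epsilon_j$ and

$$J_I=\{t:\operatorname{dist}(t,I)\le2n\},\qquad\phi(t)=-20\max\{n,\ 4\operatorname{dist}(t,I)-3n\}.$$

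Thus $\phi=-20n$ within distance $n$ of $I$, and $\phi=-100n$ at the ends of $J_I$. Make the choice of $u_I$ once for each word $s|_{J_I}$, so that it commutes with translation. Put $u_I=0$ off $J_I$.

Label $I$ by $j\bmod3$ and by $(\tau+\min I)/n\bmod8$. Take 24 copies of $\Re^q\otimes\Re^2$, one for each label, and define

$$R(\omega)=\sum_{j\ge j_0}\ \sum_{j\text{-windows }I}\xi_I\otimes u_I(0),$$

where each term is placed in the copy given by its label. At each level only five consecutive windows have $0\in J_I$, and their labels differ. Level $j$ therefore contributes a vector of norm at most $2^{-19n}$. Note that $R(S\omega)$ is the same sum with $u_I(1)$ in place of $u_I(0)$.

Also put

$$\chi(\tau)=\sum_{l\ge1}4^{-l}\exp(2\pi\sqrt{-1}\,\tau/2^l)\in\Re^2,\qquad\Theta(s)=\Big(\sum_{t\ge0}4^{-t}s_t,\ \sum_{t\ge1}4^{-t}s_{-t}\Big).$$

The map $\Psi=(\chi,\Theta,R)$ is continuous from $\Omega$ into a Euclidean space $\Re^{N_0}$.

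*Step 2: lower bounds.* Fix $\omega,\omega'$ and put $\eta=|\Psi(\omega)-\Psi(\omega')|$. Call level $j$ *synchronized* if $\tau\equiv\tau'\pmod{8n}$ and $s_t=s'_t$ for $|t|\le6n$. The coordinates $\chi$ and $\Theta$ show that

$$\eta\ge2^{-12n_j}\quad\text{if level $j$ is not synchronized.} \tag{9}$$

Such a level therefore contributes at most $2\cdot2^{-7n_j}\eta$ to each of $R(\omega)-R(\omega')$ and $R(S\omega)-R(S\omega')$.

At a synchronized level, the two points have the same windows and labels, and the same $u_I$ whenever $J_I$ meets $\{0,1\}$. Its contribution to $R(\omega)-R(\omega')$ consists of the terms $(\xi_I-\xi'_I)\otimes u_I(0)$. A nonzero term has norm between $2^{-121n}$ and $2^{-19n}$.

In one copy of $\Re^q\otimes\Re^2$, the levels of the nonzero terms are at least three apart. Since $19\cdot8>121$, the first of these terms is more than twice as large as all later ones together. Consequently

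$$\sum_{j\text{ synchronized}}\ \sum_I|\xi_I-\xi'_I|\,|u_I(0)|\lesssim\eta. \tag{10}$$

If $\eta=0$, then all levels are synchronized, and (10) gives $c_{j+7}=c'_{j+7}$ on $[-2n_j,2n_j]$ for every $j\geq j_0$. So $\Psi$ is injective, and hence a homeomorphism onto a compact set $Z$.

Next let $j$ be the first level which is not synchronized or at which $\xi_I\ne\xi'_I$ for the window containing 0. By (9) and (10), $\eta\gtrsim2^{-41n_j}$. If $j>j_0$, then $c_{j+6}(0)=c'_{j+6}(0)$, so $\rho(g(\omega),g(\omega'))\le6\cdot2^{-128n_j}$. Hence

$$\rho(g(\omega),g(\omega'))\lesssim\eta^2. \tag{11}$$

This is trivial if $j=j_0$, and if there is no such $j$ the left side is zero.

*Step 3: differentiability.* Let $\mathcal H(\omega)$ act as the identity on the $\chi$ coordinates, as $\operatorname{diag}(4,1/4)$ on the $\Theta$ coordinates, and as $\mathrm{Id}\otimes H(s_0)$ on each of the 24 copies. It is continuous and invertible. The claim is that, uniformly as $\eta\to0$,

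$$\Psi(S\omega)-\Psi(S\omega')=\mathcal H(\omega)\big(\Psi(\omega)-\Psi(\omega')\big)+o(\eta). \tag{12}$$

For $\Theta$ there is no error once $s_0=s'_0$. For $\chi$, if $\tau$ and $\tau'$ first differ modulo $2^l$, then $\eta\gtrsim4^{-l}$ and the error is $O(8^{-l})$.

For $R$, any fixed level contributes nothing once $\eta$ is small, since it depends on finitely many discrete coordinates and $\Psi^{-1}$ is uniformly continuous. The levels which are not synchronized thus contribute $o(\eta)$, by the estimate following (9). At synchronized levels the errors are

$$(\xi_I-\xi'_I)\otimes\big(u_I(1)-H(s_0)u_I(0)\big).$$

Those with $0,1\in J_I$ total $o(\eta)$, by (10) and $\epsilon_j\to0$.

There remain at most two windows per level for which exactly one of $0,1$ lies in $J_I$. That point is an end of $J_I$, so the error is $\lesssim2^{-99n}$. It vanishes unless $\xi_I\ne\xi'_I$, so assume this.

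If level $j+1$ is not synchronized, then $\eta\ge2^{-24n}$. Otherwise the $(j+1)$-window $I^+\supset I$ has $\xi_{I^+}\ne\xi'_{I^+}$, because its word determines the word on $I$. Also $\operatorname{dist}(0,I^+)\le2n+1$. Then (10) gives

$$\eta\gtrsim2^{-40n}\,2^{-40n-80-(j+1)}\ge2^{-81n}.$$

In either case the error is $\lesssim2^{-18n}\eta$. Summing over levels proves (12).

*Step 4: extension.* Whitney's theorem [21] states that a map on a compact subset of Euclidean space has a $C^1$ extension if it has a uniform first order expansion with continuous linear part. By (12) this applies to $f=\Psi S\Psi^{-1}$ on $Z$. Since $f$ is a homeomorphism of $Z$ and $\mathcal H^{-1}$ is bounded, it applies to $f^{-1}$ too.

Let $F$ and $G$ be compactly supported $C^1$ extensions of $f$ and $f^{-1}$, regarded as maps on a large torus of dimension $N_0$. On the product of two such tori put

$$T(x,y)=\big(y+F(x),\ x-G(y+F(x))\big).$$

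This is a $C^1$ diffeomorphism, since the image $(x',y')$ gives $x=y'+G(x')$ and $y=x'-F(x)$. For $z\in Z$ one has $T(z,0)=(f(z),0)$. So $T$, $Z\times\{0\}$ and $h(z,0)=g(\Psi^{-1}z)$ form a model.

By (11), $h$ is Lipschitz. If it takes values in $\Re^d$, then (11) and Whitney's theorem with zero linear part extend it to a $C^1$ function. $\square$

**Proof of Theorem 4:**
Put $k_0=0$ and $P_0=1$. Inductively choose an integer $k_j\ge\max\{k_{j-1}+2,\ j\log P_{j-1}\}$, and put $n_j=jk_j$. Let $b_j$ be the periodic binary sequence whose period lists $www$ once for each $w\in\{0,1\}^{n_j}$. Let $P_j$ be a common period of $b_1,\dots,b_j$. Let $Y$ be the orbit closure of

$$y_t=\sum_j2^{-k_j}b_j(t).$$

Values within $2^{-k_j-1}$ of each other have the same $j$th digit. If $2^{1-k_{j+1}}\le r<2^{1-k_j}$, the first $j$ digits determine a value to within $r$. So $M(m,r)\le2^mP_{j-1}\le2^m(2/r)^{1/j}$, and $\Delta(Y)=0$.

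Suppose there is a model of the stated kind. After taking a product with a circle, the manifold has dimension at least two. Let $\pi$ be an ergodic measure on $Z$, and let $\mathsf h<\infty$ be its entropy. Let $B(z,n,r)$ be the closed ball for the metric $\max_{0\le t<n}\operatorname{dist}(T^tz,T^tz')$. For $\pi$-almost every $z$,

$$\lim_{r\downarrow0}\liminf_{n\to\infty}-\frac1n\log\pi B(z,n,r)=\mathsf h=\lim_{a\downarrow0}\limsup_{n\to\infty}-\frac1n\log\pi B(z,n,2^{-an}).$$

The first equality is the Brin-Katok theorem [7]. The second is Theorem 3.4 of [4], which holds for $C^{1+\alpha}$ diffeomorphisms of closed manifolds of dimension at least two.

Hence there are $a,r>0$ and $Z_0\subset Z$ with $\pi(Z_0)>0.95$ such that, for all large $n$ and all $z\in Z_0$,

$$\pi B(z,n,2^{-an})\ge2^{-(\mathsf h+1/5)n},\qquad\pi B(z,2n,r)\le2^{-2(\mathsf h-1/5)n}. \tag{13}$$

Take $n=n_j$ with $j$ large. Let $w(z)$ be the word formed by the $j$th digits of $h(T^tz)$, $0\le t<n$. By invariance of $\pi$, the sequence of $j$th digits is a uniformly distributed shift of $b_j$. Counting the phases in the first third of each triple gives, for every word $w$,

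$$\pi\{z:\ w(z)=w(T^nz)=w\}\ge2^{-n}/3. \tag{14}$$

By the first inequality in (13) and a maximal separated set, $Z_0$ splits into at most $2^{(\mathsf h+1/5)n}$ pieces of diameter at most $4\cdot2^{-an}$ in the above metric. Since $h$ is Hölder and $n_j/k_j\to\infty$, the word $w(z)$ is constant on each piece.

Call a word *heavy* if it belongs to more than $10\cdot2^{(\mathsf h-4/5)n}$ pieces. At most $2^n/10$ words are heavy. Consider the set of $z$ such that $z,T^nz\in Z_0$ and $w(z)=w(T^nz)$ is not heavy. By (14) its measure is at least $0.3-0.1=0.2$.

On this set, the pair of pieces containing $z$ and $T^nz$ takes at most $10\cdot2^{(2\mathsf h-3/5)n}$ values. The points with a given pair lie in one ball $B(z,2n,r)$ with $z\in Z_0$. The second inequality in (13) now gives $0.2\le10\cdot2^{-n/5}$, which is false for large $j$. $\square$

# 4 Appendix

**Proof of Lemma 1:**
Put $r_j=2^{-k_{j+1}}$. Then $r_{j+1}\le r_j/2$ and $r_j^{1+\delta}/2\le r_{j+1}\le r_j^{1+\delta}$. The first step is to find an integer $q$ and finite partitions $A_j$ of $E$ into sets of diameter at most $r_j$ such that

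$$\text{every set of diameter at most }5r_{j+1}\text{ meets at most }q\text{ cells of }A_j. \tag{15}$$

The method is the familiar one of balls with exponentially distributed radii; see, for example, [3]. It suffices to treat large $j$, since $q$ may be increased to cover the rest.

Take an ordered $r_j/4$-net of $E$ with $\lesssim r_j^{-D}$ points. About each point place a closed ball whose radius is $r_j/4$ plus an independent exponential variable of mean $r_j^{1+\delta/2}$. Assign each point of $E$ to the first ball containing it. With probability tending to one, all radii are at most $r_j/2$.

Fix a set $F$ of diameter at most $11r_{j+1}$. Say that a ball *reaches* $F$ if its radius is at least the distance from its center to $F$. By lack of memory, a ball which reaches $F$ fails to contain it with conditional probability at most $11r_j^{\delta/2}$. If $F$ meets more than $q$ cells, then the first $q$ balls which reach $F$ all fail to contain it. This has probability at most $(11r_j^{\delta/2})^q$.

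Apply this to the closed $5r_{j+1}$-neighborhoods of the members of a cover of $E$ by $\lesssim r_{j+1}^{-D}$ sets of diameter at most $r_{j+1}$. If $q\delta/2>D(1+\delta)$, the total probability of failure tends to zero. Every set in (15) lies in one of these neighborhoods, so the partitions exist.

Map each cell of $A_{j+1}$ to some cell of $A_j$ which it meets. For $c\in A_\infty$ choose $x_j\in c_j\cap c_{j+1}$. Then $\rho(x_j,x_{j+1})\le r_{j+1}$, so the $x_j$ converge to a point $e(c)$, independent of the choices. Moreover $\rho(x_j,e(c))\le2r_{j+1}$. If $c_j=c'_j$, it follows that

$$\rho(e(c),e(c'))\le r_j+4r_{j+1}\le3r_j,$$

which is part 1.

Given $x\in E$, take the cell of $A_l$ containing $x$, together with its images in $A_{l-1},\dots,A_1$. A diagonal limit as $l\to\infty$ is a point $c$ with $e(c)=x$. So $e$ is onto.

Finally, cover the $m$-blocks of $Y$ by $2^{K_0m}r_{j+1}^{-D}$ sets of diameter at most $r_{j+1}$. Suppose the block $(e(c(t)))_{0\le t<m}$ lies in a given one of them. Then each cell $c_j(t)$ meets a given set of diameter at most $5r_{j+1}$. By (15) there are at most $q^m$ possible words. This is part 2, with $K=K_0+\log q$. $\square$

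**Proof of Lemma 4:**
The exchange of expanding and contracting directions by a small perturbation is an idea of Mañé and Bochi [5]. The hierarchical sequence below is in the spirit of Walters' nonuniform cocycles [20].

Let $B_0$ be the one-letter word $+1$, and let $q_i=2^{i+4}$. Let $B_{i+1}$ consist of $B_i$, then $-B_i$, then $q_i-2$ copies of $B_i$. The mean of the letters of $B_i$ is $\prod_{l<i}(1-2/q_l)\ge1/2$. Let $\Sigma$ be the set of sequences which, for every $i$, are concatenations of the words $\pm B_i$. It is a decreasing intersection of nonempty closed invariant sets.

Fix $i$ so large that the length $p$ of $B_i$ satisfies $2^{\lambda-\lambda p/2}\le\epsilon$, and write $q=q_i$. Parse $s$ into blocks $\pm B_{i+1}$, each made of $q$ sub-blocks $\pm B_i$. Start $u$ on a coordinate axis with $\log|u|=\phi$. Put $u(t+1)=H(s_t)u(t)$, except for the modifications now described.

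The last $q-2$ sub-blocks of a block expand one axis, and contract the other, by a factor of at least $2^{\lambda(q-2)p/2}$. At the start of the block select the expanded axis if $\log|u|\le\phi$, and the contracted axis otherwise.

Suppose $u$ is not on the selected axis. The first two sub-blocks have opposite signs, so one of them favors the selected axis over the present one by a factor of at least $2^{\lambda p}$. At the start of that sub-block insert a component on the selected axis, of relative size $2^{-\lambda p/2}$. At its end the old component has relative size at most $2^{-\lambda p/2}$; delete it. Neither operation changes the 'max' norm, and each produces a relative error of at most $\epsilon$.

At every step $\log|u|$ changes by at most $\lambda$. Over a whole block it therefore moves in the selected direction by at least

$$\lambda p\left(\frac{q-2}2-2\right)\ge\frac{\lambda pq}4,$$

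while $\phi$ changes by at most $\lambda pq/4$. So over a block the discrepancy $\log|u|-\phi$ does not decrease if it was nonpositive, does not increase if it was positive, and changes by at most $2\lambda pq$.

The discrepancy has modulus at most $2\lambda pq$ when the first block begins. It therefore obeys the same bound at the start of every block, and has modulus at most $K_\epsilon=4\lambda pq$ throughout $J$. $\square$
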